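\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The Price of Efficiency in Minimax Optimal Lipschitz Optimization over Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the average regret of Lipschitz global optimization over an arbitrary convex body in $\R^n$ with an arbitrary norm, both given by oracles. An algorithm is efficient if the computation before each of its $T$ queries is polynomial in $n$ and $\log T$. On the cube with the Euclidean norm, an efficient algorithm is known to attain the minimax regret up to a dimension-free constant. We show that, in general, the best ratio between the regret of an efficient algorithm and the minimax regret is $\Theta(\min\{T,1+n/\log T\})$. Hence, once $T$ is exponential in $n$, a single efficient algorithm is minimax optimal up to a constant that depends on neither the dimension, the body nor the norm. No growing subexponential horizon has this property. The term $n/\log T$ is replaced by its square root if the body is a cube or the norm is Euclidean, and it disappears for the cube with an absolute norm. The lower bounds allow unlimited computation and any number of oracle calls polynomial in $n$ and $T$. The algorithm also constructs near-optimal coverings of convex bodies in nearly linear time.
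\end{abstract}

\section{Introduction}

Global optimization asks for the minimum of a function that need not be convex and can be observed only through its values. A method for this problem spends two resources:
\begin{itemize}
\item the queries, each of which incurs a loss,
\item the computation needed to choose them.
\end{itemize}
We ask when both can be economized at once.

The standard regularity assumption is Lipschitz continuity. Piyavskii \cite{piyavskii} and Shubert \cite{shubert} proposed to query the minimizer of the best lower bound implied by past evaluations, and a multivariate version was studied in \cite{mladineo}. In several variables, finding this minimizer is itself a non-convex problem. For a constant objective, it amounts to finding the point of the domain farthest from all earlier queries. Other methods avoid this step by subdividing a box \cite{direct}, by rejection sampling \cite{lipo}, or by assuming that a hierarchical partition \cite{munos} or a covering oracle \cite{ksu} is supplied.

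The traditional performance measure is the simple regret, i.e., the error of the best query. Its worst case is governed by optimal coverings of the domain \cite{sukharev}, and function-dependent bounds are given in \cite{bouttier,bachoc}. The average regret charges every query. In \cite{source}, Gokcesu and Gokcesu replace the Piyavskii--Shubert step by a predetermined bisection rule. For $L$-Lipschitz functions on the unit cube with the Euclidean norm, $n\geq2$, their rule is cheap and has average regret $O(L\sqrt n\,T^{-1/n})$, which is optimal in both $T$ and $n$. In \cite{ozaki}, Ozaki and Liu obtain this order for the Piyavskii--Shubert algorithm itself, including $n=1$, and prove the lower bound for randomized algorithms.

The efficiency of \cite{source} rests on the fact that the cube is tiled by small boxes which are, up to a constant in the radius, as economical as Euclidean balls. No such tiling is at hand once the domain has constraints or the norm is changed. For general bodies and norms, nets can be constructed with a factor $2^{O(n)}$ of excess in time and size \cite{alsv,dadush}. This excess is not harmless even for large $T$: if only $k$ directions of the body matter at the target accuracy, it can inflate the radius by $2^{\Theta(n/k)}$. Greedy covering \cite{gonzalez} loses only a factor of two, but needs farthest points. Net hierarchies \cite{kl,hpm} take a finite point set as input, and their cost per point is exponential in the doubling dimension.

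We determine what efficiency costs in general. Let
\begin{align}
\kappa=\max\{1,\,n/\log T\}.
\end{align}
In each of the following settings, the best ratio that an efficient algorithm can guarantee between its regret and the minimax regret, for the same body, norm and horizon, is $\Theta(\min\{T,\kappa^{\alpha}\})$ (Theorems \ref{thm:upper}--\ref{thm:lower}).
\begin{center}
\begin{tabular}{c|l|l|c}
Setting & Domain & Norm & $\alpha$\\\hline
S1 & cube & absolute (e.g., weighted $\ell_p$) & $0$\\
S2 & cube & arbitrary & $1/2$\\
S3 & arbitrary convex body & Euclidean & $1/2$\\
S4 & arbitrary convex body & arbitrary & $1$
\end{tabular}
\end{center}
The bound of \cite{source} improves on the trivial order $L\sqrt n$ only for horizons exponential in $n$. For all such horizons, efficiency and minimax optimality therefore coexist on every convex body with every norm.

The upper bounds use two ideas. First, convexity forces packing numbers to grow at least as fast as the local dimension indicates. An overhead exponential in the local dimension can thus be paid for by a constant factor in accuracy. Second, at each scale a small set of displacements serves the whole body. In general, we find it by magnifying random short chords, and the magnification is the source of the factor $n/\log T$.

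\section{Preliminaries}
\subsection{Problem definition}

Let $\Omega\subset\R^n$ be a convex body and $\norm{\cdot}$ a norm with closed unit ball $\B$. Distances refer to this norm, and $|\cdot|$ is the Euclidean norm. As is usual for bodies given by oracles, a number $R\geq2$ is known such that
\begin{align}
\{|x|\leq1\}\subset\Omega\subset\{|x|\leq R\},\qquad |x|/R\leq\norm{x}\leq R|x|.
\end{align}
The cube is $[-1,1]^n$. A norm is absolute if it depends only on the absolute values of the coordinates; it is then nondecreasing in each of them. Logarithms are natural, and $C,c$ denote positive universal constants.

\begin{definition}\label{def:lip}
The objective $f:\Omega\to\R$ satisfies $|f(x)-f(y)|\leq L\norm{x-y}$ for all $x,y\in\Omega$.
\end{definition}

An algorithm knows $n$, $L$, $R$, the horizon $T\geq2$ and the setting. It chooses $x_1,\ldots,x_T\in\Omega$ sequentially, possibly at random, and observes each $f(x_t)$. The average regret and the minimax regret are
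\begin{align}
r_T=\frac1T\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=f(x)-\min_\Omega f,\qquad r_T^*=\inf\,\sup_f\E\,r_T.
\end{align}
The infimum is over all algorithms, which may be tailored to the body and the norm and have unlimited computation. The \emph{ratio} of an algorithm on a given body and norm is $\sup_f\E\,r_T/r_T^*$.

We write $\poly$ for a quantity bounded by a fixed polynomial in $n\log(RT)$.

\begin{definition}\label{def:eff}
A step is an arithmetic operation on real numbers (including comparisons and square roots), a uniform or Gaussian random draw, a membership test for $\Omega$, or an evaluation of $\norm{\cdot}$. The last two are the oracle calls. An algorithm is efficient if it makes at most $\poly$ steps before its first query and between any two consecutive queries.
\end{definition}

In particular, no preprocessing is allowed. We use three classical tools. Let $K\subset\R^N$ be a convex body with a membership oracle, lying between the centered Euclidean balls of radii $1/S$ and $S\geq2$, and let $0<\eta<1$. In a number of steps polynomial in $N\log(S/\eta)$, one can
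\begin{itemize}
\item[(T1)] find a point of $K$ that minimizes, up to an additive error $\eta$, a convex function that can be evaluated and is $S$-Lipschitz for $|\cdot|$ on $\{|x|\leq2S\}$ \cite[Ch.~4]{gls};
\item[(T2)] find a point $o$ and vectors $g_1,\ldots,g_N$ such that $o+E\subset K\subset o+2N^2E$, where $E=\{\sum_it_ig_i:|t|\leq1\}$ \cite[Ch.~4]{gls};
\item[(T3)] draw a point of $K$ whose law is within total variation distance $\eta$ of uniform \cite{lv}.
\end{itemize}
In all our uses, $N$ and $\log(S/\eta)$ are $\poly$.

\subsection{Global Packing vs Local Packing}

A set is $\rho$-separated if its pairwise distances exceed $\rho$. Every point of a set is within $\rho$ of any maximal $\rho$-separated subset of it.

\begin{definition}\label{def:pack}
The global packing number $M(\rho)$ is the largest size of a $\rho$-separated subset of $\Omega$. The local packing number $m(\rho)$ is the largest size of a $2^{-11}\rho$-separated subset of $\Omega$ with diameter at most $16\rho$. Further,
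\begin{align*}
\eps&=\max_{y_0,\ldots,y_T\in\Omega}\ \min_{i\neq j}\norm{y_i-y_j},\\
W_\rho&=\{(x,y)\in\Omega^2:\norm{x-y}\leq\rho\},\qquad D_\rho=\{x-y:(x,y)\in W_\rho\}=(\Omega-\Omega)\cap\rho\B.
\end{align*}
\end{definition}

Thus $M(\rho)\leq T$ exactly when $\rho\geq\eps$. Let $d$ be the diameter of $\Omega$, fix a segment $\Gamma\subset\Omega$ of length $d$, and let $w=\max_{x\in\Omega}\dist(x,\Gamma)\leq d$. Equally spaced points on $\Gamma$ show that
\begin{align}
2/(RT)\leq d/T\leq\eps\leq d.\label{eq:diam}
\end{align}

The first lemma says that local complexity forces global growth. The monotonicity in (b) is a familiar property of convex sets; see, e.g., \cite{neykov}.

\begin{lemma}\label{lem:growth}
(a) If $\eta\leq\rho/2$ and $S\subset\Omega$ is $\eta$-separated with diameter at most $\rho/2$, then $M(\eta/2)\geq|S|\,M(\rho)$.

(b) The function $m$ is nonincreasing, and $m(\rho)^pM(\rho)\leq M(2^{-17p}\rho)$ for every integer $p\geq1$. In particular, $m(\rho)\leq T^{1/p}$ if $\rho\geq2^{17p}\eps$.
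\begin{proof}
(a) Let $X\subset\Omega$ be $\rho$-separated. The midpoints $(x+y)/2$, with $x\in X$ and $y\in S$, lie in $\Omega$. Two of them with different $x$ are more than $(\rho-\rho/2)/2\geq\eta/2$ apart. Two with the same $x$ and different $y$ are also more than $\eta/2$ apart.

(b) Shrinking a set towards the origin keeps it in $\Omega$, which gives the monotonicity. Applying (a) to a set that attains $m(\rho/32)\geq m(\rho)$ gives $M(2^{-17}\rho)\geq m(\rho)M(\rho)$. We iterate this, using the monotonicity.
\end{proof}
\end{lemma}

The vectors of $D_\rho$ are realized by chords in different parts of $\Omega$. Nevertheless, their number is controlled locally, without any symmetry of $\Omega$.

\begin{lemma}\label{lem:diff}
Every $(\rho/256)$-separated set $Z\subset D_\rho$ has at most $m(\rho)^2$ points.
\begin{proof}
Let $\eta=2^{-11}\rho$. Let $X$ and $X'$ be maximal $\eta$-separated and $4\eta$-separated subsets of $\Omega$. Grouping the points of $X$ by a nearest point of $X'$ gives $|X|\leq m(\rho)|X'|$.

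For each $z\in Z$, fix $z^+,z^-\in\Omega$ with $z=z^+-z^-$. Map $(z,y)\in Z\times X'$ to a pair $(x^+,x^-)\in X^2$ with $\norm{x^\pm-(z^\pm+y)/2}\leq\eta$. Since $\norm{z-2(x^+-x^-)}\leq4\eta$ and $Z$ is $8\eta$-separated, the pair determines $z$. Since $\norm{y-(2x^+-z^+)}\leq2\eta$, it then determines $y$. Moreover, $\norm{x^+-x^-}\leq\rho$, so each $x^+$ occurs with at most $m(\rho)$ points $x^-$. Hence $|Z||X'|\leq m(\rho)|X|\leq m(\rho)^2|X'|$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:width}
For $\rho\geq4\eps$, we have $\min\{\rho,d\}M(\rho)\leq4T\eps$. For $4\eps\leq\rho\leq w$, we have $M(\rho)\leq T(24\eps/\rho)^2$. In particular, $w\leq24\sqrt T\eps$.
\begin{proof}
We use Lemma \ref{lem:growth}(a) with $\eta=2\eps$, which gives $M(\rho)\leq T/|S|$. If $\rho\leq d$, a piece of $\Gamma$ of length $\rho/2$ contains a $2\eps$-separated set of size $\lceil\rho/(4\eps)\rceil$. If $\rho>d$, then $M(\rho)=1$ and \eqref{eq:diam} applies. This proves the first claim.

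For the second, take $x\in\Omega$ at distance $w$ from $\Gamma$ and a nearest point $x'\in\Gamma$. Let $b$ be the distance from $x$ to the line through $\Gamma$. A nearest point on this line is within $d+b$ of both ends of $\Gamma$, hence within $b$ of $\Gamma$. Therefore $b\geq w/2$. Let $e'=(x-x')/w$, and let $e$ be a unit vector with $x'+de/2\in\Gamma$. Then
\begin{align*}
\norm{se+te'}\geq\max\{|t|/2,\ |s|-|t|\}\geq\max\{|s|,|t|\}/3.
\end{align*}
The parallelogram $\{x'+se+te':0\leq s,t\leq\rho/4\}$ lies in $\Omega$ by convexity and has diameter at most $\rho/2$. It contains a $2\eps$-separated grid of $\lceil\rho/(24\eps)\rceil^2$ points, which proves the second claim. The last claim is trivial if $w<4\eps$, and otherwise follows by taking $\rho=w$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:nn}
Let $X\subset\Omega$ with $2\leq|X|\leq T$, and let $\delta_x=\dist(x,X\setminus\{x\})$. Then $\sum_{x\in X}\delta_x\leq600\,T\eps$.
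\begin{proof}
The points with $\delta_x>\rho$ are $\rho$-separated. By Lemma \ref{lem:width},
\begin{align*}
\sum_{x\in X}\min\{\delta_x,w\}\leq\int_0^w\min\{T,M(\rho)\}\,d\rho\leq4T\eps+\int_{4\eps}^\infty T\frac{(24\eps)^2}{\rho^2}\,d\rho=148\,T\eps.
\end{align*}
Thus the points with $\delta_x\leq4w$ contribute at most $592\,T\eps$. Move each remaining point to a nearest point of $\Gamma$ and order the images along $\Gamma$. The distance from the image of $x$ to the next image is at least $\delta_x-2w\geq\delta_x/2$, and the last point has $\delta_x\leq d$. These points contribute at most $3d\leq3T\eps$.
\end{proof}
\end{lemma}

\section{The Algorithm}\label{sec:alg}

The algorithm works in levels with radii $\rho_j=2^{1-j}R^2$, so that $\rho_0\geq d$. Let $H=O(\log(RT))$ be the first index with $\rho_H<1/(RT)$. As in \cite{source}, new queries are created from old ones by a rule that does not depend on $f$. The rule of level $j$ is a finite set of displacements $Z_j\subset D_{\rho_j}$, which we call a template and construct below.

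\begin{enumerate}
\item We query the origin and set $N_0=\{0\}$ and $j=0$.
\item We construct the template $Z_j$.\label{st:template}
\item We give each $x\in N_j$ the score $f(x)-L\rho_j$, and call $x$ active if its score is at most $\min_{N_j}f$. We initialize $N_{j+1}=N_j$, with every point recorded as its own child.
\item For each active $x$ and each $z\in Z_j$, we use (T1) to find $y\in\Omega$ with
\begin{align*}
\norm{y-(x+z)}\leq\dist(x+z,\Omega)+\rho_j/8.
\end{align*}
If $\norm{y-x}\leq2\rho_j$ and $\dist(y,N_{j+1})>\rho_j/8$, we query $y$ and add it to $N_{j+1}$ as a child of $x$.\label{st:query}
\item We increase $j$ by one and return to Step \ref{st:template} if $j<H$. Otherwise, we spend all remaining queries on the best point found.
\item Throughout, whenever $P$ computation steps have passed since the last query, we query the best point found so far and then resume. We call this a waiting query. The run ends after $T$ queries.
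\end{enumerate}

\begin{remark}
The budget $P$ is a sufficiently large fixed polynomial in $n\log(RT)$, chosen in Lemma \ref{lem:regret}. The algorithm is thus efficient by construction. What must be shown is that waiting is cheap.
\end{remark}

\begin{remark}\label{rem:sep}
The sets $N_j$ are nested, and $N_j$ is $(\rho_j/4)$-separated. The algorithm does not need to know $\eps$ or any packing number.
\end{remark}

At scales where $\Omega$ looks like a segment, the templates are explicit. To recognize these scales, we apply (T2) to $\Omega$ at the start of level $0$, and number the vectors so that $g_1$ has the largest norm. Let $h_0=\max_i\dist(g_i,\R g_1)$. By one-dimensional convex minimization, we compute $h\in[h_0,h_0+1/(RT)]$. A radius $\rho$ is \emph{coarse} if $\rho\geq256n^3h$, and \emph{fine} otherwise. At fine radii we use random proposals.

\begin{definition}\label{def:proposal}
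The proposal $Y$ at radius $\rho$ depends on the setting.
\begin{itemize}
\item In S4, let $\tau=1/(32\kappa)$. We draw $(U,V)$ uniformly from $W_{2\tau\rho}$ and set $Y=(U-V)/\tau$.
\item In S3, let $\sigma=2\rho/\sqrt{\log T}$ and let $\Pi$ be the Euclidean projection onto $D_\rho$. We draw a standard Gaussian vector $g$ and compute a point $Y$ within $\rho/128$ of $\Pi(\sigma g)$.
\item In S1 and S2, let $\tau=\kappa^{-\alpha}/12$ and $\phi(t)=(1-\tau^2t^2/4)_+^2$. We draw $Y$ from $2\rho\B$ with density proportional to $\prod_i\phi(y_i)$.
\end{itemize}
\end{definition}

Each proposal can be generated in $\poly$ steps, up to an error of $1/(8T)$ in total variation. In S4 this is (T3). In S1 and S2, $Y$ is the first component of a uniform point of the convex body
\begin{align*}
\{(y,s,t)\in\R^{3n}:\norm y\leq2\rho,\ \max\{|s_i|,|t_i|\}\leq1-\tau^2y_i^2/4\text{ for all }i\}.
\end{align*}
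In S3, we return $0$ if $|g|^2>8nT$. Otherwise, we minimize $|x-y-\sigma g|^2$ over $W_\rho$ with error $(\rho/128)^2$ and return $x-y$. This suffices since $|z-\Pi v|^2\leq|z-v|^2-|\Pi v-v|^2$ for $z\in D_\rho$.

\begin{definition}\label{def:template}
The template at radius $\rho$ is obtained from a list of candidates. If $\rho$ is coarse, the candidates are $i\rho g_1/(64\norm{g_1})$ for the integers $|i|\leq128$. If $\rho$ is fine, they are $\lceil8T^{1/4}(5n+\log(HT))\rceil$ independent proposals. Using (T1) on $W_\rho$, we replace each candidate $Y$ by $Y'\in D_\rho$ with $\norm{Y'-Y}\leq\dist(Y,D_\rho)+\rho/32$. The template is a maximal $(\rho/32)$-separated subset of the points $Y'$, chosen greedily. It is good if every point of $D_\rho$ is within $\rho/8$ of it.
\end{definition}

The next lemma shows that a proposal has a substantial chance of landing near any prescribed displacement. In S3, we combine the basic inequality for least squares over a convex set \cite{chatterjee} with chaining and a Gaussian change of measure \cite{lt}. In S1 and S2, the coordinatewise comparison is a form of Kanter's peakedness inequality \cite{kanter}.

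\begin{lemma}\label{lem:proposal}
There is a universal constant $\Lambda\geq2^{55}$ such that, in each setting, for all $\rho\geq\Lambda\kappa^\alpha\eps$ and $u\in D_\rho$,
\begin{align*}
\Pr\big(\norm{Y-u}\leq\rho/64\big)\geq T^{-1/4}/4.
\end{align*}
\begin{proof}
Let $p=2^{40}$, $\Lambda=2^{17p+18}$ and $\bar m=m(2^{-18}\kappa^{-\alpha}\rho)$. By Lemma \ref{lem:growth}, $\bar m\leq T^{1/p}$, and every local packing number used below is at most $\bar m$. We also use $n/\kappa\leq\log T$, and $1-t\geq e^{-2t}$ on $[0,1/2]$.

\emph{Setting S4.} Let $\eta=\tau\rho$ and write $u=u^+-u^-$ with $u^\pm\in\Omega$. For $(x,y)\in W_{\eta/64}$, put
\begin{align*}
(U,V)=\tau(u^+,u^-)+(1-\tau)(x,y).
\end{align*}
This pair lies in $\Omega^2$, and $U-V=\tau u+(1-\tau)(x-y)$. Hence it lies in $W_{2\eta}$ and satisfies $\norm{(U-V)/\tau-u}\leq\rho/64$. The probability in question is therefore at least $(1-\tau)^{2n}\vol(W_{\eta/64})/\vol(W_{2\eta})$.

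Partition $\Omega$ into the nearest-point cells of a maximal $(\eta/128)$-separated set, and let $v_i$ be their volumes. Each cell has diameter at most $\eta/64$. Write $i\sim k$ if the two centers are within $3\eta$. This relation is symmetric, and each index is related to at most $m(\eta)$ indices. Thus
\begin{align*}
\vol(W_{2\eta})\leq\sum_{i\sim k}v_iv_k\leq m(\eta)\sum_iv_i^2\leq m(\eta)\vol(W_{\eta/64}).
\end{align*}
The probability is at least $e^{-4n\tau}/\bar m\geq T^{-1/8}/\bar m$.

\emph{Setting S3.} Let $\eta_i=2^{-i}\rho$, and let $k$ be the least integer with $2^k\geq2^{17}\sqrt\kappa$. Put $X_0=\{0\}$, and let $X_i$ be a maximal $\eta_i$-separated subset of $D_\rho$ for $1\leq i\leq k$. Link each $x\in X_i$ to a point $x'\in X_{i-1}$ within $\eta_{i-1}$. For fixed $x'$, the vectors $(x-x')/2$ lie in $D_{\eta_i}$ and are $(\eta_i/2)$-separated. Lemma \ref{lem:diff} gives $|X_i|\leq\bar m^{2i}$. Every $z\in D_\rho$ is a sum of one link from each level and a remainder of length at most $\eta_k$. The Gaussian maximal inequality yields
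\begin{align*}
\E\max_{z\in D_\rho}\ip gz\leq\sum_{i=1}^k\eta_{i-1}\sqrt{4i\log\bar m}+\eta_k\sqrt n\leq6\rho\sqrt{\log\bar m}+\eta_k\sqrt n.
\end{align*}
The point $\hat u=\Pi(u+\sigma g)$ satisfies $|\hat u-u|^2\leq\sigma\ip g{\hat u-u}$, so
\begin{align*}
\E|\hat u-u|^2\leq\rho^2\big(12/\sqrt p+2^{1-k}\sqrt\kappa\big)\leq2^{-15}\rho^2.
\end{align*}
Let $A=\{y:|\Pi y-u|\leq\rho/128\}$. By Markov's inequality, $\Pr(u+\sigma g\in A)\geq1/2$. The likelihood ratio of $u+\sigma g$ with respect to $\sigma g$ has second moment $e^{|u|^2/\sigma^2}\leq T^{1/4}$. By the Cauchy--Schwarz inequality, $\Pr(\sigma g\in A)\geq T^{-1/4}/4$. On this event, $|Y-u|\leq\rho/64$.

\emph{Setting S2.} Let $s=\rho/128$, let $\mu$ be the measure on $\R^n$ with density $\prod_i\phi(y_i)$, and let $\chi=(\phi-4\tau^2)_+$. Both $\phi$ and $\chi$ are even and log-concave, since each is a product of two nonnegative concave functions on its support. The identity
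\begin{align*}
(1-(\theta+\delta)^2)(1-(\theta-\delta)^2)=(1-\theta^2)^2-2\delta^2(1+\theta^2)+\delta^4,
\end{align*}
with $\theta=\tau y/2$ and $\delta=\tau t/2$, gives $\sqrt{\phi(y+t)\phi(y-t)}\geq\chi(y)$ for $|t|\leq2$. Here both factors on the left of the identity are positive whenever $\chi(y)>0$. Also $\int\chi\geq(1-8\tau^2)\int\phi$, since $\phi$ has mean $8/15$ on its support.

Suppose that $u\in D_\rho\subset[-2,2]^n$ vanishes outside a set $I$ of coordinates. By symmetry, $\mu(u+s\B)=\mu(-u+s\B)$. The inequality of arithmetic and geometric means therefore gives
\begin{align*}
\mu(u+s\B)\geq\int_{s\B}\prod_{i\in I}\chi(y_i)\prod_{i\notin I}\phi(y_i)\,dy.
\end{align*}
We replace the factors $\chi$ by $\phi$ one at a time. Integrating out all coordinates but $y_i$ leaves $\int F\chi$, where $F$ is even and, by Pr\'ekopa's theorem \cite{prekopa}, log-concave. Both $F$ and $\chi/\phi$ are nonincreasing in $|y_i|$. Chebyshev's integral inequality with weight $\phi$ gives $\int F\chi\geq(1-8\tau^2)\int F\phi$. Hence $\mu(u+s\B)\geq e^{-16\tau^2|I|}\mu(s\B)$.

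The support of $\mu$ meets $2\rho\B$ in $\tau^{-1}D_{2\tau\rho}$. By Lemma \ref{lem:diff}, this set is covered by at most $\bar m^2$ translates of $s\B$. The function $x\mapsto\mu(x+s\B)$ is even and log-concave, so $\mu(2\rho\B)\leq\bar m^2\mu(s\B)$. Since $u+s\B\subset2\rho\B$, we obtain
\begin{align}
\Pr(\norm{Y-u}\leq s)\geq e^{-16\tau^2|I|}/\bar m^2.\label{eq:cube}
\end{align}
With $|I|=n$, this is at least $T^{-1/9}/\bar m^2$.

\emph{Setting S1.} The proof of \eqref{eq:cube} applies with $\tau=1/12$, and we show that few coordinates matter. Let $q\in(0,2]^n$ maximize $\sum_i\log q_i$ subject to $\norm q\leq s$, and let $I=\{i:q_i<2\}$. Let $u'$ agree with $u$ on $I$ and vanish elsewhere. The norm is absolute, so $u'\in D_\rho$ and $\norm{u-u'}\leq\norm q\leq s$.

We claim that $e^{|I|/8}\leq m(\rho)$. Assume $I\neq\emptyset$, so that $\norm q=s$. The Karush--Kuhn--Tucker conditions give a subgradient $\xi$ of the norm at $q$ and a number $\nu>0$ such that $\xi_iq_i\leq\nu$, with equality on $I$. Monotonicity of the norm gives $\xi_i\geq0$. Thus the weights $\lambda_i=\xi_iq_i$ sum to $s$ and lie in $[0,s/|I|]$.

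Place a box with side lengths $q_i$ in the cube. Any two of its vertices satisfy $\sum_i\lambda_i\mathbf 1\{x_i\neq y_i\}\leq\norm{x-y}\leq s$. By Hoeffding's inequality, at most a fraction $e^{-|I|/8}$ of the vertices lie within $s/4$ of a given vertex. A maximal $(s/4)$-separated set of vertices thus has at least $e^{|I|/8}$ points, which proves the claim. Applying \eqref{eq:cube} to $u'$ bounds the required probability below by $e^{-|I|/9}/\bar m^2\geq\bar m^{-3}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:template}
With probability at least $1-1/T$, all templates $Z_j$ with $\rho_j\geq\Lambda\kappa^\alpha\eps$ are good. Moreover, every fine radius is at most $\poly\cdot\sqrt T\eps$.
\begin{proof}
If a candidate $Y$ is within $\rho/32$ of $u\in D_\rho$, then $\norm{Y'-u}\leq3\rho/32$, and $u$ is within $\rho/8$ of the template. It suffices to find such a candidate for every $u$.

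Let $\rho$ be coarse. Any $u\in D_\rho$ equals $\sum_it_ig_i$ with $|t_i|\leq4n^2$. It is therefore within $4n^3h\leq\rho/64$ of a multiple of $g_1$ of norm at most $2\rho$, and hence within $\rho/32$ of a candidate.

Let $\rho$ be fine. Fix a maximal $(\rho/64)$-separated subset of $D_\rho$. By comparing volumes, it has at most $129^n\leq e^{5n}$ points. By Lemma \ref{lem:proposal}, after allowing for the sampling error, each proposal falls within $\rho/64$ of a given one of these points with probability at least $T^{-1/4}/8$. The probability that some point is missed by all proposals is at most $1/(HT)$. A union bound over the levels proves the first claim.

For the second claim, we show that $h_0\leq3w$. This is clear if $\norm{g_1}\leq3w$. Otherwise, let $e$ be a unit vector along $\Gamma$. Since $o\pm g_i\in\Omega$, there are numbers $t_i$ with $\norm{g_i-t_ie}\leq w$. Then $|t_i|\leq\norm{g_1}+w\leq2(\norm{g_1}-w)\leq2|t_1|$, so $\norm{g_i-(t_i/t_1)g_1}\leq3w$. Lemma \ref{lem:width} and \eqref{eq:diam} now give $h\leq73\sqrt T\eps$.
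\end{proof}
\end{lemma}

\section{Average Regret Analysis}

We analyze the run as if it continued through all its levels; the actual run consists of its first $T$ queries. Fix $\bar\rho\geq2^{55}\eps$ and let $J$ be the first index with $\rho_J<\bar\rho$. By \eqref{eq:diam}, $J\leq H$. Also $|N_J|\leq T$: this is trivial if $J=0$, and otherwise follows from Remark \ref{rem:sep} and $\rho_J/4\geq\eps$.

The last assertion of the next lemma is the analogue of an inequality proved in \cite{ozaki} for the Piyavskii--Shubert algorithm.

\begin{lemma}\label{lem:sample}
Suppose $Z_0,\ldots,Z_{J-1}$ are good. Then $\dist(x_*,N_j)\leq\rho_j$ for every minimizer $x_*$ and every $j\leq J$. Moreover, $\Delta(x)\leq33L\norm{x-y}$ for all distinct $x,y\in N_J$.
\begin{proof}
The first claim holds for $j=0$. Suppose $j<J$ and $x\in N_j$ is within $\rho_j$ of $x_*$. Then $x$ is active, and $x_*-x\in D_{\rho_j}$. Hence $\norm{x+z-x_*}\leq\rho_j/8$ for some $z\in Z_j$. The corresponding point $y$ is within $\rho_j/4$ of $x+z$, so $\norm{y-x}\leq2\rho_j$ and $\norm{y-x_*}\leq3\rho_j/8$. Either $y$ is added, or $N_{j+1}$ already has a point within $\rho_j/8$ of it. In both cases, $\dist(x_*,N_{j+1})\leq\rho_{j+1}$.

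Every point $y$ queried in Step \ref{st:query} of any level $j$ is within $2\rho_j$ of an active point, so
\begin{align}
f(y)\leq\min_{N_j}f+3L\rho_j.\label{eq:new}
\end{align}
Take two points $x,y\in N_J$, where $y$ is the later one and is queried at level $j<J$. Then $\norm{x-y}>\rho_j/8$. The first claim and \eqref{eq:new} give $\Delta(y)\leq4L\rho_j\leq32L\norm{x-y}$, and Lipschitz continuity gives $\Delta(x)\leq33L\norm{x-y}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:work}
The algorithm can be implemented so that, for $j<J$, the number $K_j$ of computation steps in level $j$ satisfies
\begin{align*}
K_j\leq\poly\cdot T\qquad\text{and}\qquad K_j\min\{\rho_j,d\}\leq\poly\cdot T\eps.
\end{align*}
The polynomials do not depend on $P$.
\begin{proof}
Computing $h$ or a coarse template takes $\poly$ steps, and $d\leq T\eps$. A fine template takes $\poly\cdot\sqrt T$ steps, including all pairwise comparisons of its candidates. In that case $\rho_j\leq\poly\cdot\sqrt T\eps$ by Lemma \ref{lem:template}. So these costs obey both bounds.

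To test whether $\dist(y,N_{j+1})>\rho_j/8$, we descend through the levels as in a navigating net \cite{kl}. Let $F_i=\{x\in N_i:\norm{x-y}\leq4\rho_i\}$ for $i\leq j+1$. The parent of a point of $F_{i+1}$ is within $2\rho_i+4\rho_{i+1}=4\rho_i$ of $y$. Thus $F_{i+1}$ is found by scanning the children in $N_{i+1}$ of the points of $F_i$. These children are $(\rho_i/8)$-separated and lie within $6\rho_i$ of $y$, so there are at most $m(\rho_i)\leq m(\rho_j)$ of them. The test is decided by $F_{j+1}$ and takes $\poly\cdot m(\rho_j)$ steps.

By Lemma \ref{lem:diff}, $|Z_j|\leq m(\rho_j)^2$. By Lemma \ref{lem:growth}(b), the remaining cost of the level is therefore at most
\begin{align*}
\poly\cdot M(\rho_j/4)\,m(\rho_j)^3\leq\poly\cdot M(2^{-53}\rho_j).
\end{align*}
Since $2^{-53}\rho_j\geq4\eps$, the last packing number is at most $T$. By Lemma \ref{lem:width}, its product with $\min\{\rho_j,d\}$ is at most $2^{55}T\eps$.
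\end{proof}
\end{lemma}

\begin{lemma}\label{lem:regret}
There is a choice $P=\poly$ with the following property. If all templates with $\rho_j\geq\bar\rho$ are good, then $r_T\leq5L\bar\rho$ for every objective.
\begin{proof}
We split the queries into three groups.

The first queries of the points of $N_J$ have total regret at most $33\cdot600\,LT\eps$, by Lemmas \ref{lem:sample} and \ref{lem:nn}. If $|N_J|=1$, we use $Ld\leq LT\eps$ instead.

A waiting query during level $j<J$ has regret at most $L\min\{\rho_j,d\}$ by Lemma \ref{lem:sample}. This bound does not increase with time, so it is at most its own average over the $P$ computation steps preceding the query. These blocks of steps are disjoint. By Lemma \ref{lem:work}, such queries have total regret at most
\begin{align*}
\frac LP\sum_{j<J}K_j\min\{\rho_j,d\}\leq\frac{H\cdot\poly}P\,LT\eps\leq LT\eps
\end{align*}
for a suitable $P=\poly$.

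Every query made after the levels $j<J$ are complete has regret at most $4L\rho_J\leq4L\bar\rho$, by \eqref{eq:new} and Lemma \ref{lem:sample}. This holds whether or not the later templates are good. At most $T$ of these queries belong to the actual run. Summing the three bounds and using $\bar\rho\geq2^{55}\eps$ proves the claim.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
In each of the settings S1--S4, the algorithm is efficient, and for every body, norm, horizon and objective,
\begin{align*}
\E\,r_T\leq C\min\{T,\kappa^\alpha\}\,L\eps.
\end{align*}
With probability at least $1-1/T$, the same bound holds for $r_T$ simultaneously for all objectives.
\begin{proof}
Take $\bar\rho=\Lambda\kappa^\alpha\eps$. The event of Lemma \ref{lem:template} does not involve $f$. On it, Lemma \ref{lem:regret} gives $r_T\leq5\Lambda\kappa^\alpha L\eps$. We always have $r_T\leq Ld\leq TL\eps$. This gives the other term of the minimum, and shows that the complementary event adds at most $L\eps$ to the expectation.
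\end{proof}
\end{theorem}

\begin{corollary}
In $T\cdot\poly$ steps, one can compute at most $T$ points of $\Omega$ whose covering radius is, with probability at least $1-1/T$, at most $C\kappa^\alpha$ times the smallest covering radius of any $T$ points.
\begin{proof}
Run the levels with $f\equiv0$ and without waiting. By Lemma \ref{lem:work} with $\bar\rho=\Lambda\kappa^\alpha\eps$, the set $N_J$ is complete within $T\cdot\poly$ steps. Stop after this many steps and return the last complete $N_j$ with at most $T$ points; it contains $N_J$. Every point of $\Omega$ is a minimizer, so Lemmas \ref{lem:template} and \ref{lem:sample} bound the covering radius by $\bar\rho$. Any $T$ balls that cover $\Omega$ have common radius at least $\eps/2$, by the pigeonhole principle.
\end{proof}
\end{corollary}

Next, we identify the minimax regret. The lower bound is the usual hidden cone argument \cite{lipo,source,ozaki}.

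\begin{theorem}\label{thm:minimax}
For every convex body, norm and horizon, $L\eps/64\leq r_T^*\leq CL\eps$. Consequently, the ratio of the algorithm is at most $C\min\{T,\kappa^\alpha\}$.
\begin{proof}
Without a limit on computation, we may take $Z_j$ to be a maximal $(\rho_j/32)$-separated subset of $D_{\rho_j}$ and omit the waiting queries. These templates are good, so the proof of Lemma \ref{lem:regret} with $\bar\rho=2^{55}\eps$ gives the upper bound.

For the lower bound, note that $M(\eps/2)>T$. Lemma \ref{lem:growth}(a), applied with $\rho=\eps/2$, $\eta=\eps/8$ and two points at distance $\eps/4$, gives an $(\eps/16)$-separated set of $2T$ points. Choose $y$ uniformly from this set and let
\begin{align*}
f(x)=-L(\eps/32-\norm{x-y})_+.
\end{align*}
The $2T$ possible supports are disjoint. Fix the randomness of an algorithm. Its $T$ queries on the zero function miss at least half of these supports. Whenever the support of $f$ is missed, the algorithm makes the same queries on $f$ and has $r_T=L\eps/32$. Averaging proves the bound.
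\end{proof}
\end{theorem}

Finally, we show that the ratio cannot be improved. A random spike attached to a ball is the standard obstruction to estimating the diameter of a convex body \cite{radii}. We use the fact that the spike adds little to the packing numbers. We also hide its direction in the norm, and when both are done the two losses multiply.

\begin{theorem}\label{thm:lower}
Consider one of the settings S2--S4 with $R=2n$. Every randomized algorithm that makes at most $Q$ oracle calls and queries in total has ratio at least
\begin{align*}
c\min\Big\{T,\Big(\frac n{\log(4Q)}\Big)^{\alpha}\Big\}
\end{align*}
on some instance, regardless of its computation. Hence, in all four settings and for all $n\geq1$ and $T\geq2$, every efficient algorithm has worst-case ratio at least $c'\min\{T,\kappa^\alpha\}$, where $c'>0$ depends only on the polynomial bounding its steps.
\begin{proof}
Let $L=1$, $\beta=\sqrt{n/(2\log(4Q))}$ and $G=\beta^{2\alpha}$. A ratio is never below $1$, so we may assume $\beta\geq2$. In each setting we define a null instance with $f\equiv0$ and a random alternative indexed by a vector $v$.

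In S3 and S4, the null instance is the Euclidean unit ball with the norm $\norm{\cdot}_0=|\cdot|$. The vector $v$ is uniform on the unit sphere, and the alternative domain $\Omega_v$ is the convex hull of the ball and $\pm\beta v$. In S2, the null instance is the cube with $\norm{\cdot}_0=\norm{\cdot}_\infty$. The vector $v$ is uniform on $\{\pm1/n\}^n$, and $\Omega_v$ is the cube. The alternative norm and objective are
\begin{align*}
\text{S3:}&\quad\norm x_v=|x|,&f_v(x)&=-(\ip vx-1)_+,\\
\text{S2, S4:}&\quad\norm x_v=\max\{\norm x_0,\beta|\ip vx|\},&f_v(x)&=-(\beta\ip vx-1)_+.
\end{align*}
In all cases, $f_v$ is $1$-Lipschitz for $\norm{\cdot}_v$, and its minimum on $\Omega_v$ is $1-G\leq-G/2$.

\emph{The alternatives have small minimax regret.} In S2, among any $T+1$ points there are two whose values of $\ip v\cdot$ differ by at most $2/T$. Their $\ell_\infty$ distance is at most $2$. In S3 and S4, there are two whose values of $\ip v\cdot$ differ by at most $2\beta/T$. Their components orthogonal to $v$ have Euclidean length at most $1$. In each case $\eps\leq2+2G/T$, so Theorem \ref{thm:minimax} gives
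\begin{align}
r_T^*\leq C(1+G/T).\label{eq:easy}
\end{align}

\emph{The alternatives are hard to detect.} Say that $x\in\R^n$ reveals $v$ if $\beta|\ip vx|>\norm x_0$. By the spherical cap bound, or by Hoeffding's inequality in S2, a fixed $x$ reveals $v$ with probability at most $2e^{-n/(2\beta^2)}=1/(2Q)$.

Suppose $x$ does not reveal $v$. Then $\norm x_v=\norm x_0$, and $f_v(x)=0$ if $x$ is in the null domain. The two membership answers also agree. This is trivial in S2. In S3 and S4, if $|x|>1$, the functional $\ip{x/|x|}\cdot$ is at most $1$ on the ball and at $\pm\beta v$, so $x\notin\Omega_v$.

Fix the randomness of the algorithm and consider the at most $Q$ points at which it calls an oracle or queries the objective on the null instance. With probability at least $1/2$, none of them reveals $v$. The run on the alternative is then identical, and $r_T\geq G/2$. Hence $\E\,r_T\geq G/4$ for some $v$. Together with \eqref{eq:easy}, this gives a ratio of at least $c\min\{T,G\}$.

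An efficient algorithm has $\log(4Q)=O(\log(nT))$. If $T\geq n^{1/4}$, this is $O(\log T)$. If $T<n^{1/4}$, then $(n/\log(4Q))^\alpha$ is at least a constant multiple of $T$. Since the ratio is also at least $1$, the last claim follows in both cases. In S1 it is trivial.
\end{proof}
\end{theorem}

\begin{remark}
The universal constants are very large, and we have not tried to reduce them. Theorem \ref{thm:lower} concerns oracle access to the geometry. It does not exclude better ratios for particular bodies and norms with explicit descriptions.
\end{remark}

\end{document}
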